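\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem\\ for Random Weight Particle Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of \citet{FPR} for particle filters whose weights are replaced by non-negative unbiased estimates. The proof allows unbounded weights and test functions, yields the same asymptotic variance, and requires only second moments. It repeats, once for each observation time, the classical characteristic function calculation for independent variables. The law of large numbers is a special case of the statement carried by the induction, so it needs no separate proof. No truncation is used, and no limit theorem for triangular arrays or martingales.
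\end{abstract}

\section{Introduction}

Particle filters approximate the conditional distribution of a hidden signal by a weighted sample of size $N$. When the signal is a diffusion the weights can rarely be evaluated. \citet{FPR} dealt with this by simulating an unbiased estimate of each weight, which gives the Random Weight Particle Filter (RWPF). Its theoretical justification is their Theorem 3, a central limit theorem (CLT) which shows that the error is still of order $N^{-1/2}$ and identifies the extra variance due to the random weights. This paper is about the proof of that theorem.

CLTs for particle filters go back to \citet{DG} and \citet{DM}; see \citet{DelMoral} and \citet{CL} for treatments based on martingales. Simpler proofs by induction over time were found by \citet{Chopin} and \citet{Kunsch}, and were developed under second moment conditions by \citet{CMR} and \citet{DoucM}. A textbook account is given by \citet{CP}. \citet{FPR} obtained their result by adding the random weight to the state and adapting Chopin's argument. That argument relies on a strong law of large numbers, and \citet{RJ} showed that the strong law can fail in the generality in which it was asserted. They gave a complete proof of the random weight CLT, with second moments only, by the method of \citet{CMR}.

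These inductive proofs share a plan. A law of large numbers comes first. The error at each time is then split into its conditional mean given the past and a centred remainder. A conditional CLT is proved for the remainder, and the two parts are recombined.

We do not split the error. Given the past, the new particles are independent and identically distributed (iid), so the conditional characteristic function of their sum has the form $(1+Z_N/N)^N$. The random variable $Z_N$ is a ratio of averages over the previous generation, and its limit in distribution can be read off from the induction hypothesis. As $(1+Z_N/N)^N$ has modulus at most one, a limit in distribution is all that is needed. To make the induction close, we let its hypothesis include a lower order term which converges in $L^1$. This term absorbs the Taylor remainder, and it also supplies the law of large numbers.

The argument is restricted to multinomial resampling at every step, which is the setting of the theorem of \citet{FPR}. Our contribution is the proof: that second moments suffice is already known from the work cited above.

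Section \ref{sec:model} fixes the model and notation. Section \ref{sec:rwpf} describes the filter and states the CLT. Section \ref{sec:general} states the result which is proved by induction. Section \ref{sec:comp} compares the argument with its closest predecessors, and Section \ref{sec:disc} discusses its scope. The two appendices give the proofs in full.

\section{Model, weights and assumptions}\label{sec:model}

Let $x_n$ be the value of the signal at the $n$th observation time, and put $\theta_n=(x_{n-1},x_n)$ and $\theta_0=x_0$. The data $y_1,y_2,\ldots$ are fixed. We write $\pi_n$ for the posterior distribution of $\theta_n$ given $y_1,\ldots,y_n$, and $\E_n$ and $\Var_n$ for the corresponding mean and variance.

Particles are moved by a proposal kernel $q_n(\dd x_n\mid x_{n-1})$, which may depend on the data. Means and variances under this kernel are denoted by $\E_{q_n}$ and $\Var_{q_n}$. They are functions of $x_{n-1}$, and hence of $\theta_{n-1}$. Let $\tilde\pi_n$ be the law of $\theta_n$ when $x_{n-1}$ is drawn from its posterior at time $n-1$ and then $x_n$ from $q_n$. Let $\tilde\pi_0$ be the law of the initial particles. We use two properties of the model.

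\begin{itemize}
\item[(i)] \emph{Filtering recursion.} There are non-negative functions $h_n$ and $\mu_n$ such that
\begin{equation}\label{eq:bayes}
\pi_n(\dd\theta)=K_n^{-1}h_n(\theta)\mu_n(\theta)\,\tilde\pi_n(\dd\theta),
\qquad K_n=\E_{\tilde\pi_n}[h_n\mu_n]\in(0,\infty).
\end{equation}
\item[(ii)] \emph{Unbiased estimation.} Given $\theta_n$ we can simulate a variable $R_n\ge0$ with conditional mean $\mu_n(\theta_n)$. Its conditional variance is denoted by $\sigma_n^2(\theta_n)$.
\end{itemize}

The RWPF is built on these properties in each of the three observation regimes of \citet{FPR}: noisy observation, partial observation and the Cox process. There $h_n$ is explicit, $\mu_n$ is the mean of an exponential functional of a Brownian bridge, and $R_n$ is a Generalised Poisson Estimator. If the filter starts from the prior then $h_0=\mu_0=R_0=1$.

\section{Random weight particle filter}\label{sec:rwpf}

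At time $n$ the following steps are carried out independently for $j=1,\ldots,N$.
\begin{itemize}
\item[PF1] If $n=0$, draw $\theta_0^{(j)}$ from $\tilde\pi_0$. Otherwise pick an index $l$ with probability proportional to $w_{n-1}^{(l)}$, draw $x_n^{(j)}$ from $q_n(\cdot\mid x_{n-1}^{(l)})$, and set $\theta_n^{(j)}=(x_{n-1}^{(l)},x_n^{(j)})$.
\item[PF2] Draw $R_n^{(j)}$ given $\theta_n^{(j)}$, and set $w_n^{(j)}=h_n(\theta_n^{(j)})R_n^{(j)}$.
\end{itemize}
Weights are allowed to be zero. If all the weights at time $n-1$ vanish, we give the estimates at that time an arbitrary value and draw the $\theta_n^{(j)}$ from $\tilde\pi_n$. Appendix B shows that this event has probability tending to zero, so the convention has no effect on the limit.

\subsection{The augmented state}\label{sec:aug}

Following \citet{FPR}, we treat $\xi_n=(\theta_n,R_n)$ as the particle. Let $\eta_n$ be its law when $\theta_n\sim\tilde\pi_n$, and let $G_n(\xi_n)=h_n(\theta_n)R_n/K_n$. Writing $\eta(f)=\int f\,\dd\eta$, properties (i) and (ii) give
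\begin{equation}\label{eq:unbiased}
\eta_n(G_n\psi)=\E_n[\psi]
\end{equation}
for every non-negative or $\pi_n$-integrable function $\psi(\theta_n)$.

Let $M_n(\xi_{n-1},\dd\xi_n)$ be the Markov kernel which draws $x_n$ from $q_n$ and then $R_n$ given $\theta_n$, and set
\begin{equation}\label{eq:Q}
Q_n(\xi_{n-1},\dd\xi_n)=G_{n-1}(\xi_{n-1})\,M_n(\xi_{n-1},\dd\xi_n).
\end{equation}
By \eqref{eq:unbiased} and the definition of $\tilde\pi_n$ we have $\eta_{n-1}Q_n=\eta_n$. Steps PF1--PF2 say that, given the past, the $\xi_n^{(j)}$ are iid with law proportional to $\sum_l Q_n(\xi_{n-1}^{(l)},\cdot)$.

\subsection{Central limit theorem}

Define $\Phi_n$ recursively as the linear space of measurable, possibly vector-valued, functions $\varphi(\theta_n)$ for which
\begin{equation}\label{eq:Phi}
\eta_n\bigl(\|h_nR_n\varphi\|^2\bigr)<\infty
\qquad\text{and, if } n\ge1,\qquad
\E_{q_n}[h_n\mu_n\varphi]\in\Phi_{n-1}.
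\end{equation}
Functions which agree $\pi_n$-almost everywhere are identified. The first condition implies that $\varphi$ is $\pi_n$-integrable, by \eqref{eq:unbiased}, and that the function in the second condition is defined $\pi_{n-1}$-almost everywhere.

The asymptotic variances are given by $\tilde V_0(\varphi)=\Var_{\tilde\pi_0}(\varphi)$ and, with $\bar\varphi=\varphi-\E_n[\varphi]$,
\begin{align}
\tilde V_n(\varphi)&=\hat V_{n-1}\bigl(\E_{q_n}[\varphi]\bigr)+\E_{n-1}\bigl[\Var_{q_n}(\varphi)\bigr], && n\ge1,\label{eq:V1}\\
V_n(\varphi)&=K_n^{-2}\Bigl\{\tilde V_n(h_n\mu_n\bar\varphi)+\E_{\tilde\pi_n}\bigl[h_n^2\sigma_n^2\bar\varphi^{\,2}\bigr]\Bigr\}, && n\ge0,\label{eq:V2}\\
\hat V_n(\varphi)&=V_n(\varphi)+\Var_n(\varphi), && n\ge0.\label{eq:V3}
\end{align}
For vector-valued $\varphi$, read $\bar\varphi^{\,2}$ as $\bar\varphi\bar\varphi^{\top}$. The next result is proved in Appendix B. Convergence in distribution as $N\to\infty$ is denoted by $\Rightarrow$.

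\begin{theorem}\label{thm:clt}
Suppose that the constant function $1$ belongs to $\Phi_n$. For every $\varphi\in\Phi_n$, both $\E_n[\varphi]$ and $V_n(\varphi)$ are finite, and
\begin{equation}\label{eq:clt}
\sqrt N\left\{\frac{\sum_{j=1}^N w_n^{(j)}\varphi(\theta_n^{(j)})}{\sum_{j=1}^N w_n^{(j)}}-\E_n[\varphi]\right\}
\;\Rightarrow\;\mathcal N\bigl(0,V_n(\varphi)\bigr).
\end{equation}
\end{theorem}

\noindent\textbf{Comment.} This contains Theorem 3 of \citet{FPR}. Their class of test functions is defined by \eqref{eq:Phi} with an exponent $2+\delta$ in place of $2$, so it is a subset of $\Phi_n$. Our assumption on the constant function therefore follows from their condition (C1). Their additional moment conditions (C2) and (C3) on $\sigma_n$ are not used.

\section{A limit theorem with a lower order term}\label{sec:general}

The induction is easiest to see in a general setting. Let $\eta_0,\eta_1,\ldots$ be probability measures on arbitrary measurable spaces, linked by non-negative kernels $Q_n$ with $\eta_{n-1}Q_n=\eta_n$. Write $Q_nf(\xi)=\int Q_n(\xi,\dd\xi')f(\xi')$. For real or complex $f\in L^1(\eta_n)$ we then have
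\begin{equation}\label{eq:L1}
\eta_{n-1}(Q_nf)=\eta_n(f),\qquad \eta_{n-1}(|Q_nf|)\le\eta_n(|f|).
\end{equation}

Consider particles $\xi_n^{(1)},\ldots,\xi_n^{(N)}$, with empirical averages $\eta_n^N(f)=N^{-1}\sum_j f(\xi_n^{(j)})$. At time $0$ they are iid with law $\eta_0$. At time $n\ge1$, given the $\sigma$-field $\mathcal F_{n-1}$ generated by the earlier particles, they are iid with law
\begin{equation}\label{eq:law}
\frac{\eta_{n-1}^NQ_n}{\eta_{n-1}^N(Q_n1)},
\end{equation}
or with law $\eta_n$ if the denominator is zero. Section \ref{sec:aug} shows that the RWPF is of this form.

Functions need only be defined almost everywhere, because the particles at time $n$ almost surely avoid any given $\eta_n$-null set $A$. This is clear for $n=0$. For $n\ge1$, the function $Q_n1_A$ vanishes outside an $\eta_{n-1}$-null set, so by induction the law \eqref{eq:law} almost surely gives $A$ no mass.

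For real $f\in L^1(\eta_n)$ define $v_n(f)\in[0,\infty]$ by
\begin{equation}\label{eq:v}
v_0(f)=\eta_0(f^2),\qquad v_n(f)=\eta_n(f^2)+v_{n-1}(Q_nf).
\end{equation}
The following theorem is proved in Appendix A.

\begin{theorem}\label{thm:main}
Let $f,g,g_1,g_2,\ldots$ be real, non-random functions in $L^1(\eta_n)$ such that $\eta_n(f)=0$, $v_n(f)<\infty$ and $g_N\to g$ in $L^1(\eta_n)$. Then
\[
S_N:=\sqrt N\,\eta_n^N(f)+\eta_n^N(g_N)\;\Rightarrow\;\mathcal N\bigl(\eta_n(g),\,v_n(f)\bigr).
\]
\end{theorem}

\noindent\textbf{Comment.} A normal law with variance zero is a point mass. Thus the case $f=0$ is a weak law of large numbers: $\eta_n^N(g_N)\to\eta_n(g)$ in probability. This case extends to complex $g_N$ by taking real and imaginary parts. The case $g_N=0$ is the CLT.

\section{Comparison with earlier proofs}\label{sec:comp}

The closest result is that of \citet{RJ}, whose method comes from \citet{CMR} and \citet{DoucM}. It takes two inductions, one for the weak law and one for the CLT. Each invokes a limit theorem for conditionally independent triangular arrays, and the hypotheses of those theorems, including a conditional Lindeberg condition, must be verified. Appendix A replaces both inductions and both array theorems. Its only estimate for the tails is one use of dominated convergence, under the fixed measure $\eta_n$.

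The closest argument that we know is that of \citet[Theorems 4.1 and 4.2 of the arXiv version]{BJKT}. They also write a conditional characteristic function as an $N$th power and expand it, and their weak law allows the test function to vary with $N$. They apply the expansion to the conditionally centred part of the error, prove the weak law beforehand, and control the Taylor remainder by assuming bounded weights and test functions. Their result therefore does not cover Theorem \ref{thm:clt}. \citet{Kunsch} reaches unbounded test functions from bounded ones by a further truncation argument.

Induction over time with conditional characteristic functions is thus an established idea, and the kernel notation is that of \citet{DelMoral}. We have made two changes. The conditional mean stays inside the $N$th power, so there is no conditional CLT and no recombination step. The whole second order term, with its remainder, is handed to the induction hypothesis as an $L^1$-convergent sequence, so there is no truncation and no separate weak law. The results about weak convergence that we use are L\'evy's continuity theorem, Slutsky's lemma and the continuous mapping theorem. Even the weak law and CLT for iid variables are not assumed: they are the case $n=0$.

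\section{Discussion}\label{sec:disc}

The randomness of the weights plays no part in Appendix A. It affects only the value of the variance, through the identity $\E[R_n^2\mid\theta_n]=\mu_n^2+\sigma_n^2$. Also, the assumption $1\in\Phi_n$ serves only to centre $\varphi$. Appendix B proves \eqref{eq:clt} for any $\pi_n$-integrable $\varphi$ such that $\varphi-\E_n[\varphi]\in\Phi_n$.

Theorem \ref{thm:main} applies to any filter whose generations are conditionally iid with a law of the form \eqref{eq:law}. One example is the filter which samples from the particle approximation to the posterior by rejection \citep{Kunsch,FPR}. There $Q_n$ is proportional to the likelihood times the transition kernel. Residual and stratified resampling do not give conditionally iid particles, and neither does resampling triggered by the effective sample size. We make no claim about those schemes.

\subsubsection*{Appendix A: Proof of Theorem \ref{thm:main}}

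The hypotheses are preserved when $f$, $g$ and the $g_N$ are multiplied by the same real number $u$, and $v_n(uf)=u^2v_n(f)$. By L\'evy's continuity theorem it is therefore enough to show that
\begin{equation}\label{eq:goal}
\E\bigl[e^{\ii S_N}\bigr]\to\exp\bigl\{\ii\,\eta_n(g)-v_n(f)/2\bigr\}.
\end{equation}
Now $S_N$ is the sum of $f/\sqrt N+g_N/N$ over the particles at time $n$. Define the function $k_N$ by
\begin{equation}\label{eq:k}
\exp\Bigl\{\ii\Bigl(\frac f{\sqrt N}+\frac{g_N}N\Bigr)\Bigr\}=1+\frac{\ii\sqrt N f+k_N}{N}.
\end{equation}
Then
\begin{equation}\label{eq:klim}
k_N\to k:=\ii g-f^2/2\qquad\text{in }L^1(\eta_n).
\end{equation}
Indeed, replacing $g_N$ by $g$ changes $k_N$ by at most $|g_N-g|$, so in checking \eqref{eq:klim} we may take $g_N=g$. In that case $k_N\to k$ pointwise by Taylor's formula. The inequality $|e^{\ii(a+b)}-1-\ii a|\le|b|+a^2/2$, valid for real $a$ and $b$, gives $|k_N|\le|g|+f^2/2$, so dominated convergence applies.

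We argue by induction on $n$. For $n=0$, independence and $\eta_0(f)=0$ give
\[
\E\bigl[e^{\ii S_N}\bigr]=\bigl\{1+\eta_0(k_N)/N\bigr\}^N\to e^{\eta_0(k)},
\]
which is \eqref{eq:goal}. For $n\ge1$, \eqref{eq:law} and \eqref{eq:k} give
\begin{equation}\label{eq:power}
\E\bigl[e^{\ii S_N}\mid\mathcal F_{n-1}\bigr]=\Bigl(1+\frac{Z_N}N\Bigr)^N,
\qquad
Z_N=\frac{\ii\sqrt N\,\eta_{n-1}^N(Q_nf)+\eta_{n-1}^N(Q_nk_N)}{\eta_{n-1}^N(Q_n1)},
\end{equation}
with $Z_N=\eta_n(k_N)$ if the denominator is zero. By \eqref{eq:L1} and \eqref{eq:klim}, we have $\eta_{n-1}(Q_nf)=0$ and $Q_nk_N\to Q_nk$ in $L^1(\eta_{n-1})$. By \eqref{eq:v}, $v_{n-1}(Q_nf)<\infty$. The theorem at time $n-1$ therefore applies to each of the three averages in $Z_N$:
\begin{gather*}
\sqrt N\,\eta_{n-1}^N(Q_nf)\Rightarrow Y\sim\mathcal N\bigl(0,v_{n-1}(Q_nf)\bigr),\\
\eta_{n-1}^N(Q_nk_N)\to\eta_n(k)\quad\text{and}\quad\eta_{n-1}^N(Q_n1)\to1\quad\text{in probability}.
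\end{gather*}
In particular the denominator is non-zero with probability tending to one, and Slutsky's lemma gives $Z_N\Rightarrow\ii Y+\eta_n(k)$.

The sequence $Z_N$ is thus tight. Since $(1+z/N)^N\to e^z$ uniformly on bounded subsets of $\mathbb C$, it follows that $(1+Z_N/N)^N-e^{Z_N}\to0$ in probability, and so
\[
(1+Z_N/N)^N\Rightarrow e^{\ii Y+\eta_n(k)}.
\]
By \eqref{eq:power} the variables on the left have modulus at most one, so their expectations converge too:
\[
\E\bigl[e^{\ii S_N}\bigr]\to e^{\eta_n(k)}\,\E\bigl[e^{\ii Y}\bigr]
=\exp\Bigl\{\ii\,\eta_n(g)-\tfrac12\eta_n(f^2)-\tfrac12v_{n-1}(Q_nf)\Bigr\}.
\]
By \eqref{eq:v} this is \eqref{eq:goal}.\qed

\subsubsection*{Appendix B: Proof of Theorem \ref{thm:clt}}

By the Cram\'er--Wold device we may take $\varphi$ real. Its mean $\E_n[\varphi]$ is finite, as noted after \eqref{eq:Phi}, and $\bar\varphi\in\Phi_n$ because $\Phi_n$ is a linear space containing $1$.

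We first match the two variance recursions, by showing inductively that
\begin{equation}\label{eq:match}
V_n(\psi)=v_n(G_n\psi)<\infty\qquad\text{for all real }\psi\in\Phi_n\text{ with }\E_n[\psi]=0.
\end{equation}
Put $a=h_n\mu_n\psi/K_n$, so that $\E_{\tilde\pi_n}[a]=0$ by \eqref{eq:bayes}, and put $s=K_n^{-2}\E_{\tilde\pi_n}[h_n^2\sigma_n^2\psi^2]$. As $\tilde V_n$ is homogeneous of degree two and $\E[R_n^2\mid\theta_n]=\mu_n^2+\sigma_n^2$, \eqref{eq:V2} and \eqref{eq:Phi} give
\[
V_n(\psi)=\tilde V_n(a)+s,\qquad \eta_n(G_n^2\psi^2)=\E_{\tilde\pi_n}[a^2]+s<\infty.
\]
For $n=0$ these two quantities are equal, which is \eqref{eq:match}. For $n\ge1$ let $b=\E_{q_n}[a]$. Then $b\in\Phi_{n-1}$ and $\E_{n-1}[b]=0$, and $Q_n(G_n\psi)=G_{n-1}b$ by \eqref{eq:Q}. From \eqref{eq:V1}, \eqref{eq:V3} and the law of total variance,
\[
\tilde V_n(a)=V_{n-1}(b)+\Var_{n-1}(b)+\E_{n-1}\bigl[\Var_{q_n}(a)\bigr]=V_{n-1}(b)+\E_{\tilde\pi_n}[a^2].
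\]
The induction hypothesis and \eqref{eq:v} now give
\[
V_n(\psi)=v_{n-1}(G_{n-1}b)+\eta_n(G_n^2\psi^2)=v_n(G_n\psi)<\infty,
\]
which proves \eqref{eq:match}.

The left-hand side of \eqref{eq:clt} equals
\[
\frac{\sqrt N\,\eta_n^N(G_n\bar\varphi)}{\eta_n^N(G_n)},
\]
and $\eta_n(G_n\bar\varphi)=0$ and $\eta_n(G_n)=1$ by \eqref{eq:unbiased}. By Theorem \ref{thm:main} the denominator tends to $1$ in probability. This holds at every time, so the probability that all the weights vanish at some time up to $n$ tends to zero. By Theorem \ref{thm:main} and \eqref{eq:match} the numerator converges in distribution to $\mathcal N(0,V_n(\bar\varphi))$, and $V_n(\bar\varphi)=V_n(\varphi)$ by \eqref{eq:V2}. Slutsky's lemma completes the proof.\qed

\end{document}
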